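# A Short Proof of McCormick's Theorem on Locating a Constrained Minimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

McCormick gave a test for the existence of an isolated local minimizer of a twice continuously differentiable program, together with an exact formula for its value. The test is made on a compact convex set of points and multipliers. There the constraint gradients must be independent and the reduced Hessian of the Lagrangian positive definite, and every Newton step from one fixed point, with the Jacobian taken anywhere in the set, must end in the set. A short proof is given in which the continuation argument is replaced by Peano's existence theorem and one average. The starting point need not be interior. Two slips in the original statement are corrected: the solution lies in the convex hull of the Newton points but need not be one of them, and a sign in the value formula must be reversed.

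## 1. Introduction

In [7] McCormick extended the unconstrained results of [6] to the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0,\ x\in C_x, \tag{1}$$

where $C_x$ is compact and convex and the functions are twice continuously differentiable. His main result, Theorem 1 of [7], assumes a rank condition, a second order condition and an inclusion of Newton points. It concludes that an isolated local minimizer exists, encloses it, and expresses its value as an integral along a curve.

The difficulty is to show that this curve can be followed to its end without leaving the given set. In [7] it is continued by the inverse function theorem up to an extreme parameter value, shown to stay in the interior, extended to its limit, and restarted. The curve solves Davidenko's differential equation [2], and later treatments of that equation also proceed by continuation. Neuberger [8, 9] treats balls under much weaker smoothness, using an extreme parameter value for each tolerance and then a passage to the limit (see also [1]). Zubelevich [10] prolongs a maximal solution of a locally Lipschitz equation in a Banach space.

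Here no continuation is needed. The vector field is first extended to the whole space, so that the entire curve exists at once. One identity then shows that the curve never left the set. The averaging in that identity is McCormick's, and extending a field by a retraction is a standard device in differential equations. The simplification comes from combining them in this order. It also removes the assumptions that the starting point is interior and that the null space basis is differentiable.

The statement proved differs from that in the report [7] in two places, both necessary. The solution is placed in the convex hull of the set of Newton points, which is what the argument of [7] gives, and not in the set itself. The left side of the value formula is $f(x_0)-f(x^*)$, as in the numerical example of [7], and not its negative.

Section 2 contains two lemmas and Section 3 the main theorem. Sections 4 and 5 recover the results of [7] on inequality constraints and global minimizers under the additional hypotheses made there. Section 6 gives an example which forces both corrections.

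## 2. Nonlinear and Linear Equations—Two Lemmas

The following form of Peano's theorem is used [5, Chapter II, Theorem 2.1]. *If $v:\mathbb R^k\to\mathbb R^k$ is continuous and bounded, then for every $z_0$ the problem $z'=v(z)$, $z(1)=z_0$ has a continuously differentiable solution on $[0,1]$.*

Let $C\subset\mathbb R^k$ be compact and convex. Let $a$ be a continuously differentiable map into $\mathbb R^k$, defined on an open set containing $C$, with $a'(y)$ invertible for all $y\in C$. For $z_0\in C$ define the set of Newton points

$$N(z_0)=\{z_0-a'(y)^{-1}a(z_0)\mid y\in C\}. \tag{2}$$

**Lemma 1.** If $N(z_0)\subseteq C$, there is a continuously differentiable curve $z:[0,1]\to C$ with $z(1)=z_0$, $z(0)\in\operatorname{conv}N(z_0)$, and

$$a(z(t))=t\,a(z_0),\qquad 0\le t\le 1. \tag{3}$$

*Proof:* Let $Py$ be the point of $C$ nearest to $y$. The field $v(y)=a'(Py)^{-1}a(z_0)$ is continuous and bounded on $\mathbb R^k$, so $z'=v(z)$, $z(1)=z_0$ has a solution on $[0,1]$. Integration gives

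$$z(t)=t\,z_0+\int_t^1\big[z_0-v(z(s))\big]\,ds. \tag{4}$$

The integrand lies in $N(z_0)$, whose convex hull is compact and contained in $C$. The weights $t$ and $\int_t^1ds$ sum to one. Hence $z(t)\in C$ for all $t$, and $z(0)\in\operatorname{conv}N(z_0)$. Therefore $Pz(t)=z(t)$, so that $\frac{d}{dt}a(z(t))=a(z_0)$, and (3) follows. ∎

This is the curve written $g[a(z_0)t]$ in [7], where $g$ is a continued local inverse of $a$. Indeed, two continuous solutions of (3) in $C$ with $z(1)=z_0$ agree on a closed subset of $[0,1]$ containing $1$. That subset is also open, since $a$ is locally one-to-one, so the solutions coincide. This remark serves only to match the notation.

The second lemma is the usual null space elimination. Let $J$ be a $p$ by $n$ matrix of rank $p$, and let the columns of $S$ be a basis of its null space. Let $J^\#$ be any pseudo inverse of $J$, so that $JJ^\#=I$. Let $W$ be symmetric, with $H=S^TWS$ positive definite. Put

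$$Q=SH^{-1}S^T,\qquad R=(I-QW)J^\#, \tag{5}$$

where $Q=0$ if $p=n$. Note that $JQ=0$.

**Lemma 2.** With this notation,

$$\begin{pmatrix}W&-J^T\\-J&0\end{pmatrix}^{-1}=\begin{pmatrix}Q&-R\\-R^T&-J^{\#T}(W-WQW)J^\#\end{pmatrix}. \tag{6}$$

*Proof:* Given any $u$ and $w$, put $r=Wu-J^Tw$ and $q=-Ju$. Then $u+J^\#q=S\xi$ for some $\xi$. Multiplying the equation for $r$ by $S^T$ gives $H\xi=S^T(r+WJ^\#q)$, whence $u=Qr-Rq$. Multiplying it by $J^{\#T}$ gives

$$w=J^{\#T}(Wu-r)=-R^Tr-J^{\#T}WRq.$$

Thus the right side of (6) is a left inverse, and so the inverse. ∎

Being blocks of the inverse, $Q$ and $R$ depend continuously on $W$ and $J$, however $S$ and $J^\#$ are chosen.

## 3. The Problem with Equality Constraints

In Problem (1) let $f$ and $h=(h_1,\dots,h_p)^T$ be twice continuously differentiable on an open set containing the compact convex set $C_x\subset\mathbb R^n$. Let $C_\alpha\subset\mathbb R^p$ be any compact convex set, and put $C=C_x\times C_\alpha$. For $z=(x,\alpha)$ define

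$$L(z)=f(x)-\alpha^Th(x),\qquad a(z)=\begin{pmatrix}\nabla_xL(z)\\-h(x)\end{pmatrix}.$$

Then $a'(z)$ is the matrix inverted in (6), with $W=\nabla^2_{xx}L(z)$ and $J=h'(x)$. As in [3], a feasible point $x^*$ is called an *isolated local minimizer* if $f(x)>f(x^*)$ for all other feasible $x$ near it.

**Theorem 1.** Suppose that at every $z=(x,\alpha)\in C$,

(i) $h'(x)$ has rank $p$, and

(ii) $H=S^T\nabla^2_{xx}L(z)S$ is positive definite.

Then $a'(z)^{-1}$ exists on $C$ and is given by (6). Suppose further that

(iii) $z_0=(x_0,\alpha_0)\in C$ and $N(z_0)\subseteq C$.

Then there is a continuously differentiable curve $z(t)=(x(t),\alpha(t))$ in $C$ satisfying (3), with $z(1)=z_0$, whose end point $z^*=(x^*,\alpha^*)=z(0)$ has the following properties.

(a) $z^*\in\operatorname{conv}N(z_0)$, $\nabla_xL(z^*)=0$, and $h(x^*)=0$.

(b) $x^*$ is an isolated local minimizer for Problem (1).

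(c) With $Q(t)$ and $R(t)$ denoting the matrices (5) at $z(t)$,

$$f(x_0)-f(x^*)=\int_0^1\Big\{t\,\nabla_xL(z_0)^TQ(t)\nabla_xL(z_0)+f'(x(t))R(t)h(x_0)\Big\}\,dt. \tag{7}$$

*Proof:* Lemma 2 gives the inverse, and Lemma 1 gives the curve and (a).

Part (b) is the classical second order argument [3]. If it fails, there are feasible points $x_i=x^*+\delta_id_i$ with $f(x_i)\le f(x^*)$, $\delta_i\downarrow0$, $\|d_i\|=1$ and $d_i\to d$. By (a) and Taylor's formula for $L(\cdot,\alpha^*)$,

$$f(x_i)-f(x^*)=\alpha^{*T}h(x_i)+\tfrac12\delta_i^2\big[d^T\nabla^2_{xx}L(z^*)d+o(1)\big]. \tag{8}$$

Since $h(x_i)=h(x^*)=0$, it follows that $h'(x^*)d=0$. By (ii) the right side of (8) is positive for large $i$, a contradiction.

For (c), differentiate (3) and use the first block row of (6) to get

$$x'(t)=Q(t)\nabla_xL(z_0)+R(t)h(x_0).$$

The first block of (3) reads $f'(x(t))=t\nabla_xL(z_0)^T+\alpha(t)^Th'(x(t))$. Since $JQ=0$, this gives $f'(x(t))Q(t)=t\nabla_xL(z_0)^TQ(t)$. The integrand in (7) is therefore $f'(x(t))x'(t)=\frac{d}{dt}f(x(t))$. ∎

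The setting of [7] is the special case in which $C_\alpha$ is the convex hull of the estimates $[f'(x)h'(x)^\#]^T$ for $x\in C_x$, and $\alpha_0$ is the estimate at $x_0$. That hull is treated as compact in [7], as it is whenever $h'(x)^\#$ is continuous. The further assumptions made there, that $z_0$ is interior to $C$ and that $S(x)$ is continuously differentiable, have not been used.

## 4. The Problem with Inequality Constraints

Consider next

$$\text{minimize } f(x)\quad\text{subject to } h_j(x)\ge0\ \ (j=1,\dots,m),\quad x\in C_x, \tag{9}$$

and let $h$ consist of the first $p\le m$ constraint functions. Theorem 2 of [7] is part (a) of Theorem 1 for this $h$. Its corollary is as follows.

**Corollary 1.** Under the hypotheses of Theorem 1, if $\alpha^*>0$ in every component and $x^*$ is feasible for (9), then $x^*$ is an isolated local minimizer for (9).

*Proof:* Otherwise take $x_i$ as in the proof of (b), now with $h(x_i)\ge0$. By (8), $0\le\alpha^{*T}h(x_i)\le O(\delta_i^2)$. Since $\alpha^*>0$, each $h_j(x_i)$ with $j\le p$ is $O(\delta_i^2)$, and again $h'(x^*)d=0$. The right side of (8) is then positive for large $i$, a contradiction. ∎

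## 5. Conditions for the Minimizer to Be Global

The next result is Theorem 3 of [7]. The argument is McCormick's, condensed by means of Lemma 2. For $x\in C_x$ put $d=x-x^*$ and

$$c=\int_0^1\nabla f(x^*+td)\,dt,\qquad \bar J=\int_0^1h'(x^*+td)\,dt,$$

$$\bar W=\int_0^1\!\!\int_0^1t\,\nabla^2_{xx}L(x^*+std,\alpha^*)\,ds\,dt.$$

The weight $t$ comes from the chain rule. The expansion used in [7] requires it, and the hypothesis there is read accordingly.

**Theorem 2.** Assume the hypotheses of Theorem 1, and let $x\ne x^*$ be feasible for (9). Suppose that

(i) $\bar J$ has rank $p$,

(ii) $\bar W$ is positive definite on the null space of $\bar J$, and

(iii) $c^T\bar R>0$ in every component, where $\bar Q$ and $\bar R$ are formed from $\bar W$ and $\bar J$ by (5).

Then $f(x)>f(x^*)$. If $x^*$ is feasible for (9) and these conditions hold at every other feasible point, then $x^*$ is the unique global minimizer for (9).

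*Proof:* By Theorem 1(a) and the fundamental theorem of calculus,

$$\bar Wd=\int_0^1\nabla_xL(x^*+td,\alpha^*)\,dt=c-\bar J^T\alpha^*,\qquad \bar Jd=h(x).$$

Lemma 2, applied to the vector $(d,-\alpha^*)$, gives $d=\bar Qc+\bar Rh(x)$. Hence

$$f(x)-f(x^*)=c^Td=c^T\bar Qc+c^T\bar R\,h(x).$$

The matrix $\bar Q$ is positive semidefinite and $h(x)\ge0$, so both terms are nonnegative. If both vanished, then $\bar Qc=0$ and $h(x)=0$, which would give $d=0$. ∎

## 6. Discussion and a Counterexample

The existence proof rests on one textbook result, Peano's theorem, in place of the inverse function theorem used in [7]. That result says nothing about convex sets or zeros. The hypothesis $N(z_0)\subseteq C$ enters only through (4), and no boundary point is ever examined. In particular the field is not required to point into $C$, as it is in invariance theorems of Nagumo type (see [4]).

It remains to show that the two corrections are needed. Take

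$$f(x)=10x_1^2+\tfrac14x_1^4+x_2(x_1^2+10x_1),\qquad h(x)=x_2,$$

with $C_x=[-1,2]\times[-0.1,0.1]$, $S=(1,0)^T$ and $h'(x)^\#=(0,1)^T$. The multiplier estimate is $x_1^2+10x_1$, so the choice made in [7] is $C_\alpha=[-9,24]$. The point $x_0=(1,0)$ gives $z_0=(1,0,11)$, which is interior to $C$. Here

$$a(z)=\begin{pmatrix}20x_1+x_1^3+bx_2\\ x_1^2+10x_1-\alpha\\ -x_2\end{pmatrix},\qquad a'(z)=\begin{pmatrix}H&b&0\\ b&0&-1\\ 0&-1&0\end{pmatrix},$$

where, on $C$,

$$H=20+3x_1^2+2x_2\ge19.8,\qquad b=2x_1+10\in[8,14].$$

Since $a(z_0)=(21,0,0)^T$, the Newton points are

$$\big(1-21/H,\ \ 0,\ \ 11-21b/H\big).$$

Because $0<21/H<1.1$, they lie in $[-0.1,1]\times\{0\}\times[-4.4,11]\subset C$. All the hypotheses of Theorem 1 of [7] are thus satisfied.

The only zero of $a$ is $z^*=(0,0,0)$. For it to be a Newton point one needs $H=21$ and $b=11$, that is, $x_1=1/2$ and $x_2=1/8$. This point is outside $C_x$, so $z^*\notin N(z_0)$.

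In the same example $h(x_0)=0$, so the integrand in (7) is nonnegative, whereas $f(x^*)-f(x_0)=-41/4$. The left side of (7) must therefore have the sign given here.

The first correction does not affect the use made of the theorem in [7]. The set $N(z_0)$ is a continuous image of $C$ and hence connected, so every linear function has the same range on $N(z_0)$ as on its convex hull. The bounds obtained on each component of $x^*$ and $\alpha^*$ are therefore unchanged.
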